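\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defin}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\MH}{\mathbb M_{H,\sigma}}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\Hk}{\mathcal H^k}
\newcommand{\Hc}{\mathcal H^k_\infty}
\newcommand{\Rk}{\mathbf R_k(\R^n)}
\newcommand{\Ba}{\mathcal B_\alpha}
\newcommand{\Fill}{\operatorname{Fill}_H}
\newcommand{\res}{\mathbin{\llcorner}}
\newcommand{\cur}[1]{\llbracket #1\rrbracket}

\title{Anisotropic branched transport in every dimension and codimension}
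\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellettini and Marchese proved that anisotropic branched transport admits
minimizers in hypermetric normed spaces. We remove the hypermetric assumption
and extend their theorem to $k$-dimensional currents. For the cost
$|\theta|^\alpha$ and a uniformly convex anisotropy with ellipticity ratio $K$,
the energy is lower semicontinuous, and every compactly supported cycle of
finite mass bounds a minimizer of finite mass, as soon as
$(1-\alpha)K\le c_n$. For $2\le k\le n-2$ this is sharp up to a dimensional
constant: both conclusions can fail when $(1-\alpha)K\ge C_n$. In codimension
one they hold for every convex anisotropy and every $\alpha\in(1/2,1)$.
\end{abstract}

\section{Introduction}
This paper concerns the existence of minimizers for anisotropic branched
transport and for its higher-dimensional analogue. In Xia's formulation
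\cite{xia}, a transport network is a rectifiable $1$-current with real
multiplicity, and a subadditive cost of the multiplicity rewards shared
routes; see \cite{bcm} for the general theory. Bellettini and Marchese
\cite{bm} let the cost depend on the direction as well, and defined the
resulting energy for currents of any dimension.

We first recall their setting. Let $1\le k\le n-1$, and let $\Rk$ be the space
of real rectifiable $k$-currents $R=\cur{E,\tau,\theta}$ of finite mass.

\begin{defin}
A \emph{branching function} is an even, subadditive, lower semicontinuous
$H:\R\to[0,\infty)$ with $H(0)=0$. An \emph{anisotropy} is a positive, even,
continuous function $\sigma$ on the unit simple $k$-vectors. We set
\[
\MH(R):=\int_E H(\theta)\,\sigma(\tau)\,d\Hk .
\]
We denote by $\Phi_{H,\sigma}(R)$ the infimum of $\liminf_j\MH(P_j)$ over all
sequences of polyhedral chains converging to $R$ in the flat norm.
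\end{defin}

Given a $(k-1)$-current $\Gamma$, we study the problem
\begin{equation}\label{abot}\tag{ABOT$_k$}
\inf\{\MH(R):R\in\Rk,\ \partial R=\Gamma\}.
\end{equation}
It is shown in \cite[Theorem 1.7]{bm} that $\MH=\Phi_{H,\sigma}$ if $\sigma$
has an integral geometric representation, that is, if it is a positive
superposition of Jacobians of orthogonal projections. From this,
\cite[Theorem 1.8]{bm} deduces existence for $k=1$ when $\sigma$ is a
hypermetric norm, which is always the case for $n=2$. As explained there, the
proof is confined to $k=1$ because it uses the $L^\infty$ bound on the
multiplicity of acyclic $1$-currents. Without such a bound the energy does not
control the mass. We find a substitute for this bound in every dimension. The
same estimate gives lower semicontinuity without any integral geometric
representation.

\begin{defin}
An anisotropy is \emph{convex} if it is the restriction of a norm on
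$\Lambda_k(\R^n)$. It is \emph{$K$-bounded} if $1\le\sigma\le K$, and
\emph{$K$-convex} if in addition $\sigma-1$ is the restriction of a seminorm.
\end{defin}

Up to a constant factor, every anisotropy is $K$-bounded for some $K$.
Likewise every uniformly convex one, induced by a norm $G$ such that
$G-\varepsilon|\cdot|$ is convex for some $\varepsilon>0$, is $K$-convex for
some $K$.

\begin{defin}
For $0<\alpha\le1$, let $\Ba$ be the class of even functions
$H:\R\to[0,\infty)$, not identically zero, such that
\[
sH(t)\le H(st)\le s^\alpha H(t)\qquad\text{for all }s\in[0,1],\ t\in\R .
\]
\end{defin}

These are continuous branching functions, increasing on $\R^+$. The class
contains $|t|^q$ for $\alpha\le q\le1$, and it is closed under sums and minima.
Our first result concerns the relaxation. Below, $c_n$ and $C_n$ are positive
constants depending only on $n$.

\begin{theorem}\label{th:lsc}
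The functional $\MH$ is flat lower semicontinuous on $\Rk$, and coincides there
with $\Phi_{H,\sigma}$, in each of the following cases:
\begin{enumerate}
\item $k\in\{1,n-1\}$, $\sigma$ is convex and $H$ is any branching function;
\item $k$ is arbitrary, $\sigma$ is $K$-convex, $H\in\Ba$ and
$(1-\alpha)K\le c_n$.
\end{enumerate}
\end{theorem}

The second result is the existence theorem. Its first item contains
\cite[Theorem 1.8]{bm}.

\begin{theorem}\label{th:ex}
Let $H$ be a branching function, non-decreasing on $\R^+$, with
\begin{equation}\label{eq:slope}
\lim_{t\to0^+}H(t)/t=+\infty .
\end{equation}
If $k=1$, let $\Gamma=\mu^+-\mu^-$ for finite positive measures of equal mass,
and assume that the infimum in \eqref{abot} is finite. If $k\ge2$, let
$\Gamma$ be any compactly supported $(k-1)$-cycle of finite mass. Then
\eqref{abot} has a solution of finite energy in each of the following cases.
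\begin{enumerate}
\item $k=1$ and $\sigma$ is convex.
\item $k\ge2$, $\sigma$ is $K$-convex, $H\in\Ba$ and $(1-\alpha)K\le c_n$.
Instead of $K$-convexity, it suffices that $\sigma$ be $K$-bounded and $\MH$ be
flat lower semicontinuous. The multiplicity of every solution belongs to
$L^{1+c_n/K}(\Hk)$.
\item $k=n-1\ge2$, $\sigma$ is convex, $H\in\Ba$ and $\alpha>1/2$. Every
solution satisfies
\begin{equation}\label{eq:weak}
\Hk(\{|\theta|>s\})\le C\Bigl(\frac{\M(\Gamma)}{s}\Bigr)^{\frac{k}{k-1}}
\qquad\text{for all }s>0,
\end{equation}
where $C$ depends only on $n$, $\alpha$ and $\max\sigma/\min\sigma$.
\end{enumerate}
\end{theorem}

The boundary $\Gamma$ need not be rectifiable. The bound $\alpha>1/2$ in (3)
cannot be lowered, because the infimum may then be infinite
(Remark~\ref{rem:half}). The condition on $(1-\alpha)K$ is also optimal, up to
the value of the constant.

\begin{theorem}\label{th:sharp}
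Let $2\le k\le n-2$, $0<\alpha<1$, $H(t)=|t|^\alpha$ and
$(1-\alpha)K\ge C_n$. There is a $K$-convex anisotropy for which $\MH$ is not
flat lower semicontinuous, and for which \eqref{abot} has no solution when
$\Gamma$ is the boundary of a suitable $k$-cube.
\end{theorem}

Let us compare these statements with earlier work. Item (1) of
Theorems~\ref{th:lsc} and~\ref{th:ex} needs only the classical projection
argument of Busemann and Almgren, see \cite{alm,dv}. The main contribution lies
in the other items and in Theorem~\ref{th:sharp}. For $H(t)=|t|$, Burago and
Ivanov \cite{bi} proved that convexity is equivalent to the minimality of flat
discs among real chains. For $k\ge2$, $\sigma\equiv1$ and integer
multiplicities, De Pauw and Hardt \cite{dh} minimize the $H$-mass in the larger
class of scans, and obtain finite mass when the boundary is smooth; see also
\cite{ax}. In \cite{cfm} the energy is assumed to control the mass. De Pauw and
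Vasilyev \cite{dv} minimize the Hausdorff mass of a normed space, for $k=2$ and
$k=n-1$, among chains with coefficients in a normed group. For the group
$(\R,|\cdot|^\alpha)$ such chains may have infinite mass. Finally, the recent
anisotropic Michael--Simon inequalities \cite{ft,dgpr} require a bound on the
first variation, which a diffuse boundary does not supply.

The main tool is an excision property of cycles (Proposition~\ref{pr:exc}). It
is related to the Federer--Fleming deformations for Hausdorff content in
\cite{guth,young}. Its proof combines a random partition of unity, in the
spirit of Lee and Naor \cite{ln}, with the Lov\'asz local lemma. We deduce from
it an estimate of Gehring type \cite{geh} by Widman's hole filling \cite{wid}.
The idea of applying such an estimate to the almost minimizers given by
Ekeland's principle is due to Marcellini and Sbordone \cite{ms}. Penalization
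by a small multiple of the mass appears in \cite{dh}.

\subsection{Structure of the paper}
Section~\ref{sec:not} lists the notation and the results that we quote.
Section~\ref{sec:hi} contains the excision property and the integrability
estimate. Theorem~\ref{th:lsc} is proved in Section~\ref{sec:lsc}, and
Theorem~\ref{th:ex} in Section~\ref{sec:ex}. The counterexamples are in
Section~\ref{sec:sharp}.

\section{Notation and preliminaries}\label{sec:not}
We follow \cite{fed,sim} for currents and \cite{afp} for $BV$ functions. Mass
and flat norm are denoted by $\M$ and $\F$, and $B(x,r)$ is an open ball.
Unless stated otherwise, $C$ depends only on $n$. The Hausdorff content $\Hc$
is normalized like $\Hk$. Thus $\Hc\le\Hk$, with equality on subsets of a
$k$-plane.

For $R=\cur{E,\tau,\theta}$ we write
\[
\mu_R:=H(\theta)\,\Hk\res E,\qquad \nu_R:=\sigma(\tau)\mu_R,\qquad
\M_H(R):=\mu_R(\R^n),
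\]
and we define
\begin{align*}
\Fill(R)&:=\inf\{\M_H(S):S\in\Rk,\ \partial S=\partial R\},\\
\phi_R(a)&:=\sup\{\mu_R(A):A\text{ Borel},\ \Hc(A)\le a\}.
\end{align*}
A \emph{disc} is a $k$-dimensional ball in an affine $k$-plane, with constant
orientation and multiplicity. The tangent disc $D_{x,r}$ of $R$ has center
$x$, radius $r$, orientation $\tau(x)$ and multiplicity $\theta(x)$.

A branching function is countably subadditive. Hence $\mu_R$ and $\nu_R$ are
subadditive in $R$, also along series that converge absolutely in mass. If $f$
is Lipschitz, the multiplicity of $f_\#R$ at $y$ is
$\sum_{f(x)=y}\pm\theta(x)$. The area formula therefore gives
\begin{equation}\label{eq:push}
\mu_{f_\#R}\le f_\#\bigl(J_\tau f\,\mu_R\bigr),
\end{equation}
where $J_\tau f$ is the tangential Jacobian. A $k$-cycle of finite mass in
$\R^k$ vanishes by the constancy theorem. Thus, if $R,S\in\Rk$ have the same
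boundary, then
\begin{equation}\label{eq:const}
p_\#R=p_\#S\quad\text{for all affine }p:\R^n\to\R^k,
\qquad\text{and so}\qquad
\int\theta_R\tau_R\,d\Hk=\int\theta_S\tau_S\,d\Hk .
\end{equation}

We shall use the following known facts.
\begin{enumerate}
\item[(F1)] \cite[Proposition 4.2]{bm}. For all $H$ and $\sigma$ we have
$\Phi_{H,\sigma}\le\MH$ on $\Rk$. In particular, polyhedral chains are flat
dense in $\Rk$.
\item[(F2)] \cite[Corollary 4.2]{cdms}. If $R\in\Rk$, then
$\F(R\res B(x,r)-D_{x,r})=o(\|R\|(B(x,r)))$ as $r\to0$, for $\|R\|$-a.e.\ $x$.
\item[(F3)] \cite[Theorem 2.4, Proposition 2.7]{cdms}. Let $H$ be
non-decreasing on $\R^+$ and satisfy \eqref{eq:slope}. Suppose that a current
of finite mass is the flat limit of rectifiable currents with supports in a
fixed ball and bounded $\M_H$. Then it is rectifiable.
\item[(F4)] Compactness, in the form of \cite[Lemma 5.5]{bm}. If
$\M(T_j)+\M(\partial T_j)$ is bounded, a subsequence converges weakly to a
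normal current $T$, and $\F((T_j-T)\res B(0,r))\to0$ for a.e.\ $r$.
\item[(F5)] The deformation theorem \cite[\S29]{sim}. For $h>0$, a compactly
supported normal current can be written as $S=P+\partial R+S'$, where $P$ is a
chain of the standard cubical grid of side $h$ and
\[
\M(P)\le C\M(S),\qquad \M(R)\le Ch\M(S),\qquad \M(S')\le Ch\M(\partial S).
\]
These currents are supported within distance $Ch$ of the support of $S$, and
they are integral if $S$ is.
\item[(F6)] \cite[Remark 5.3, Lemma 5.4]{bm}. Let $k=1$, let $H$ and $\Gamma$
be as in Theorem~\ref{th:ex}, and let $\sigma$ be any anisotropy. Every
competitor can be replaced by an acyclic one of no greater energy, and acyclic
competitors satisfy $\M\le C(H,\sigma,\Gamma)\,\MH$.
\end{enumerate}

We also need a conditional form of the Lov\'asz local lemma \cite{el,hss}. Fix
a family of independent random variables, and consider events that are each
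determined by a specified finite subfamily. Two such events are
\emph{adjacent} if their subfamilies intersect.

\begin{lemma}\label{lem:lll}
Suppose that each of the events $\mathsf A_1,\dots,\mathsf A_q$ is adjacent to
at most $d$ of them and has probability at most $1/(4d)$. Then
$\mathsf G:=\bigcap_i\mathsf A_i^c$ has positive probability. Moreover
$\PP(\mathsf B\mid\mathsf G)\le2\PP(\mathsf B)$ whenever $\mathsf B$ is
adjacent to at most $d$ of the $\mathsf A_i$.
\end{lemma}
\begin{proof}
We prove both claims for $\mathsf G_J:=\bigcap_{i\in J}\mathsf A_i^c$, by
induction on $\#J$. Positivity follows from
$\PP(\mathsf A_i\mid\mathsf G_{J\setminus\{i\}})\le1/(2d)$. Let $J_1\subset J$
index the events adjacent to $\mathsf B$, and let $J_2=J\setminus J_1$. If
$J_1$ is empty we use independence. Otherwise the inductive hypothesis applies
to $J_2$, and
\[
\PP(\mathsf B\mid\mathsf G_J)\le
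\frac{\PP(\mathsf B\mid\mathsf G_{J_2})}{\PP(\mathsf G_{J_1}\mid\mathsf G_{J_2})}
\le\frac{\PP(\mathsf B)}{1-d/(2d)}.\qedhere
\]
\end{proof}

\section{Higher integrability of the multiplicity}\label{sec:hi}
\subsection{An excision property of cycles}
The part of a cycle lying in a set $A$ can be replaced at a cost that involves
only the part lying outside $A$, in a set of comparable content.

\begin{proposition}\label{pr:exc}
There is $C_1=C_1(n)\ge1$ with the following property. Let $H$ be a branching
function and let $Z\in\Rk$ be a cycle with $\M_H(Z)<\infty$. Let $a>0$ and let
$A$ be a Borel set with $\Hc(A)\le a$. Then there is an open set $U\supset A$
such that
\[
\Hc(U)\le C_1a,\qquad \Fill(Z\res A)\le C_1\,\mu_Z(U\setminus A).
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the set $U$.} Cover $A$ by balls $B(x_l,r_l)$, $l\ge1$, with
$r_l>0$ and $\sum_lr_l^k\le Ca$. Put $\zeta:=\sum_lr_l^k\delta_{x_l}$. For a
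constant $\delta=\delta(n)\in(0,11^{-k})$ to be fixed in Step~4, let
\[
U:=\{x:\zeta(B(x,r))>\delta r^k\text{ for some }r>0\}.
\]
This set is open and contains each ball $B(x_l,\delta^{-1/k}r_l)$. The
$5r$-covering lemma gives $\Hc(U)\le Ca/\delta$. In particular the function
$\rho(x):=\operatorname{dist}(x,\R^n\setminus U)$ is bounded.

Apply the same lemma to the balls $B(y,\rho(y)/50)$, $y\in U$. We obtain points
$y_i$ and radii $\rho_i:=\rho(y_i)/10$ such that the balls $B(y_i,\rho_i)$
cover $U$ and the balls $B(y_i,\rho_i/5)$ are disjoint. Set
\[
\mathcal N_i:=\{j:B(y_j,3\rho_j)\cap B(y_i,3\rho_i)\ne\emptyset\}.
\]
On $B(y_i,3\rho_i)$ we have $7\rho_i\le\rho\le13\rho_i$. Hence
$\rho_i/2\le\rho_j\le2\rho_i$ for $j\in\mathcal N_i$, and a comparison of
volumes gives $\#\mathcal N_i\le N_0=N_0(n)$. The ball $B(y_i,\rho_i)$ lies in
a ball of radius $11\rho_i$ centered outside $U$. Therefore
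\begin{equation}\label{eq:sparse}
\sum_{l:\ x_l\in B(y_i,\rho_i)}r_l^k\le\delta(11\rho_i)^k\le\rho_i^k .
\end{equation}

\emph{Step 2: a random deformation.} Let the $\xi_i$ be independent and
uniformly distributed in $[0,1]$, and let $0<\eta\le1$. On $U$ define
\[
g_i(x):=\xi_i-\frac{|x-y_i|}{\rho_i},\qquad g:=\max_ig_i,\qquad
w_i:=(g_i-g+\eta)_+,\qquad f:=\frac{\sum_iw_iy_i}{\sum_iw_i}.
\]
Put $f(x):=x$ outside $U$. Let also
\[
I(x):=\{i:g_i(x)\ge g(x)-\eta\},\qquad \Sigma:=\{x\in U:\#I(x)\ge k+1\}.
\]
We have $g>-1$ on $U$, while $g_j\le-2$ outside $B(y_j,3\rho_j)$. Thus
$j\in I(x)$ implies $x\in B(y_j,3\rho_j)$. Consequently, on $B(y_i,3\rho_i)$
the objects $g$, $I$, $f$ and $\Sigma$ involve only the indices in
$\mathcal N_i$. For these indices $g_j$ is $(2/\rho_i)$-Lipschitz and
$|y_j-y_i|\le9\rho_i$. Since $\sum_jw_j\ge\eta$, it follows that $f$ is locally
Lipschitz in $U$ with $|Df|\le C/\eta$.

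We also have $|f(x)-x|\le\rho(x)$. If a segment $[x,y]$ is not contained in
$U$, then $\rho(x)+\rho(y)\le|x-y|$, and so $|f(x)-f(y)|\le2|x-y|$. Hence $f$
is $(C/\eta)$-Lipschitz on $\R^n$. Near a point $x\in U\setminus\Sigma$, it
takes values in the convex hull of $\{y_j:j\in I(x)\}$, whose dimension is less
than $k$. We conclude that
\begin{equation}\label{eq:jac}
J_\tau f\le C\eta^{-k}\mathbf 1_\Sigma\qquad\|Z\|\text{-a.e.\ in }U .
\end{equation}

\emph{Step 3: the probability of meeting $\Sigma$.} Let $x\in B(y_i,\rho_i)$
and $0\le r\le\rho_i$. If $\Sigma$ meets the closed ball $\overline B(x,r)$,
there are distinct $j_0,\dots,j_k\in\mathcal N_i$ with
\[
|g_{j_s}(x)-g_{j_0}(x)|\le\eta+4r/\rho_i\qquad\text{for }s=1,\dots,k .
\]
We condition on $\xi_{j_0}$ and sum over the choices of the indices. This gives
\begin{equation}\label{eq:prob}
\PP\bigl(\Sigma\cap\overline B(x,r)\ne\emptyset\bigr)\le C(\eta+r/\rho_i)^k .
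\end{equation}
The event in \eqref{eq:prob} is determined by the $\xi_j$ with
$j\in\mathcal N_i$.

\emph{Step 4: conclusion.} Let $A'\subset A$ be compact. It is covered by the
balls $B(x_l,r_l)$ with $l\le l_0$, for some $l_0$. There are finitely many
pairs $(i,l)$ with $l\le l_0$ and $x_l\in B(y_i,\rho_i)$. Choose $\eta$ so that
$\eta\le r_l/\rho_i$ for all of them. For each index $i$ that occurs, let
$\mathsf A_i$ be the event that $\Sigma$ meets $\overline B(x_l,r_l)$ for some
such pair $(i,l)$.

By \eqref{eq:sparse} and \eqref{eq:prob} we have $\PP(\mathsf A_i)\le C\delta$,
with $C$ independent of $\delta$. Fix $\delta$ so that
$C\delta\le1/(4N_0^2)$, and apply Lemma~\ref{lem:lll} with $d=N_0^2$. On the
event $\mathsf G$ we have $\Sigma\cap A'=\emptyset$. By \eqref{eq:prob} with
$r=0$, we also have $\PP(x\in\Sigma\mid\mathsf G)\le C\eta^k$ for every
$x\in U$. Fubini's theorem then yields an outcome in $\mathsf G$ for which
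\[
\mu_Z(\Sigma)\le C\eta^k\mu_Z(U\setminus A').
\]
For this outcome, \eqref{eq:push} and \eqref{eq:jac} give
$\M_H(f_\#(Z\res U))\le C\mu_Z(U\setminus A')$.

Both $Z$ and $f_\#Z=f_\#(Z\res U)+Z\res(\R^n\setminus U)$ are cycles. Hence
$f_\#(Z\res U)-Z\res(U\setminus A)$ has the same boundary as $Z\res A$, and
$\Fill(Z\res A)\le C\mu_Z(U\setminus A')$. The set $U$ does not depend on $A'$,
so the inner regularity of $\mu_Z$ completes the proof.
\end{proof}

\subsection{Quasiminimizers}
In this subsection $H$ is a branching function and $\sigma$ is $K$-bounded. We
call $T\in\Rk$ a \emph{quasiminimizer} if $\M_H(T)<\infty$ and
\begin{equation}\label{eq:quasi}
\nu_T(A)\le3K\Fill(T\res A)\qquad\text{for every Borel set }A .
\end{equation}
Every solution of \eqref{abot} with finite energy is a quasiminimizer.

\begin{lemma}\label{lem:ek}
Assume that $H(t)\ge\varepsilon|t|$ for some $\varepsilon>0$. For every
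$S\in\Rk$ of finite energy there is a quasiminimizer $T$ with
$\partial T=\partial S$ and $\MH(T)\le\MH(S)$.
\end{lemma}
\begin{proof}
Consider the currents in $\Rk$ with finite energy and boundary $\partial S$,
with the distance $\MH(R-R')$. A Cauchy sequence converges in mass, and hence
in this distance by Fatou's lemma and the lower semicontinuity of $H$. So the
space is complete, and $\MH$ is $1$-Lipschitz on it. Ekeland's principle
\cite{ek} gives $T$ in this space with $\MH(T)\le\MH(S)$ and
\[
\MH(T)\le\MH(R)+\tfrac12\MH(R-T)\qquad\text{for all }R\text{ in the space}.
\]
Take $R=T-T\res A+S'$, where $S'$ has finite energy and
$\partial S'=\partial(T\res A)$. We obtain
$\nu_T(A)\le3\MH(S')\le3K\M_H(S')$.
\end{proof}

From now on we fix the dimensional constants
\[
L:=2C_1,\qquad c_0:=\min\Bigl\{\frac1{6C_1L},\frac1{2n}\Bigr\}.
\]

\begin{proposition}\label{pr:hi}
Let $T=\cur{E,\tau,\theta}$ be a quasiminimizer, and let $T_0\in\Rk$ satisfy
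$\partial T_0=\partial T$ and $\M_H(T_0)<\infty$. Let $M>0$ be such that
$\mu_T(\{H(\theta)>L\})\le M$. Then, for $0<\beta\le c_0/K$,
\[
\int_{\{H(\theta)>L^2\}}\bigl(H(\theta)^\beta-1\bigr)\,d\nu_T
\le C\beta K\Bigl(\phi_T(M)+\sum_{j\ge1}L^{\beta j}\phi_{T_0}(2ML^{-j})\Bigr).
\]
\end{proposition}
\begin{proof}
Let $Z:=T-T_0$, and let $X$ be the quantity in parentheses on the right. For
$j\ge1$ put $E_j:=\{H(\theta)>L^j\}$, so that $\Hk(E_j)\le ML^{-j}$.

Fix $J\ge1$. We construct Borel sets $F_1\supset\dots\supset F_{J+1}$ with
$F_j\supset E_j$ and $\Hc(F_j)\le2ML^{-j}$, starting from $F_{J+1}:=E_{J+1}$.
Given $F_{j+1}$, apply Proposition~\ref{pr:exc} to it with $a=2ML^{-j-1}$, and
set $F_j:=E_j\cup U$. The bound on the content is preserved because $L=2C_1$.
By \eqref{eq:quasi} and the inequality $\mu_Z\le\mu_T+\mu_{T_0}$,
\begin{align*}
\nu_T(F_{j+1})&\le3K\bigl(\Fill(Z\res F_{j+1})+\mu_{T_0}(F_{j+1})\bigr)\\
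&\le3C_1K\bigl(\mu_T(F_j)-\mu_T(F_{j+1})+\mu_{T_0}(F_j)\bigr).
\end{align*}
Put $Y:=\sum_{j=1}^JL^{\beta j}\nu_T(F_{j+1})$, which is finite. We have
$\mu_T\le\nu_T$ and $L^\beta-1\le\beta L$. Summation by parts therefore gives
\[
\sum_{j=1}^JL^{\beta j}\bigl(\mu_T(F_j)-\mu_T(F_{j+1})\bigr)
\le L\mu_T(F_1)+\beta LY\le L\phi_T(M)+\beta LY .
\]
Thus $Y\le3C_1KL(X+\beta Y)$. Since $3C_1KL\beta\le1/2$, we get $Y\le CKX$.
Letting $J\to\infty$,
\begin{equation}\label{eq:sum}
\sum_{j\ge1}L^{\beta j}\nu_T(E_{j+1})\le CKX .
\end{equation}
At a point where $L^{i+1}<H(\theta)\le L^{i+2}$ with $i\ge1$, we have
\[
H(\theta)^\beta-1\le(L^\beta-1)\sum_{j=0}^{i+1}L^{\beta j}
\le C\beta\sum_{j=1}^{i}L^{\beta j}
=C\beta\sum_{j\ge1}L^{\beta j}\mathbf 1_{E_{j+1}} .
\]
It remains to integrate with respect to $\nu_T$ and to use \eqref{eq:sum}.
\end{proof}

\section{Lower semicontinuity and relaxation}\label{sec:lsc}
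\subsection{Minimality of discs}
\begin{proposition}\label{pr:disc}
There is $c_n\in(0,c_0/3]$ such that, in both cases of Theorem~\ref{th:lsc},
\begin{equation}\label{eq:disc}
\MH(D)\le\MH(S)\qquad\text{for every disc $D$ and every $S\in\Rk$ with }
\partial S=\partial D .
\end{equation}
\end{proposition}
\begin{proof}
Let $\tau_0$ be the orientation of $D$.

\emph{Case (1).} By the Hahn--Banach theorem there is a $k$-covector $\omega$
with $|\omega(\tau)|\le\sigma(\tau)$ for all $\tau$, and with equality at
$\tau_0$. Since $k\in\{1,n-1\}$, this covector is simple. So
$|\omega(\tau)|=J_\tau p$ for a linear map $p:\R^n\to\R^k$. By \eqref{eq:push}
and \eqref{eq:const},
\[
\MH(S)\ge\M_H(p_\#S)=\M_H(p_\#D)=\MH(D).
\]

\emph{Case (2).} We may assume that $S$ has finite energy. It suffices to prove
\eqref{eq:disc} for $H+\varepsilon|\cdot|\in\Ba$ and to let $\varepsilon\to0$.
By Lemma~\ref{lem:ek} we may then replace $S$ by a quasiminimizer
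$T=\cur{E,\tau,\theta}$. After rescaling $H$ and the multiplicities, $D$ has
multiplicity $1$ and $H(1)=1$. Set
\[
e:=\M_H(T)-\M(D).
\]

Let $p$ be the orthogonal projection onto the plane of $D$. By \eqref{eq:push}
and \eqref{eq:const}, $p_\#\mu_T-\|D\|$ is a nonnegative measure of total mass
$e$. Thus $\mu_T(p^{-1}(V))\le\Hk(V)+e$ for every Borel subset $V$ of the
plane. Since $p$ does not increase $\Hc$, it follows that
\begin{equation}\label{eq:excess}
\mu_T(A)\le\Hc(A)+e\qquad\text{for every Borel set }A .
\end{equation}
The choice $A=\{H(\theta)>1\}$ gives
\begin{equation}\label{eq:plus}
\int_E(H(\theta)-1)_+\,d\Hk\le e,\qquad\text{and hence}\qquad
\mu_T(\{H(\theta)>L\})\le2e .
\end{equation}

Let $\beta:=2c_n/K$. We claim that
\begin{equation}\label{eq:small}
\int_{\{H(\theta)>1\}}\bigl(H(\theta)^\beta-1\bigr)\,d\nu_T\le C\beta Ke .
\end{equation}
If $e=0$, this follows from \eqref{eq:plus}. Otherwise we apply
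Proposition~\ref{pr:hi} with $T_0=D$ and $M=2e$. Here $\phi_T(M)\le3e$ by
\eqref{eq:excess}, while $\phi_D(a)\le a$ and $\beta\le1/2$. This bounds the
integral over $\{H(\theta)>L^2\}$. On $\{1<H(\theta)\le L^2\}$ we have
\[
\sigma(\tau)H(\theta)\bigl(H(\theta)^\beta-1\bigr)\le KL^2\beta\,(H(\theta)-1),
\]
and \eqref{eq:plus} completes the proof of \eqref{eq:small}.

Write $\sigma=1+N$, with $N$ a seminorm. By \eqref{eq:const} and Jensen's
inequality, $N(\tau_0)\M(D)\le\int_E|\theta|N(\tau)\,d\Hk$. If $|\theta|\le1$,
then $|\theta|\le H(\theta)\le1$. If $|\theta|>1$, then
$|\theta|\le H(\theta)^{1/\alpha}\le H(\theta)^{1+\beta}$, because
$(1-\alpha)/\alpha\le2c_n/K$. Therefore
\begin{align*}
\MH(T)-\MH(D)&\ge e+\int_E\bigl(H(\theta)-|\theta|\bigr)N(\tau)\,d\Hk\\
&\ge e-\int_{\{H(\theta)>1\}}\bigl(H(\theta)^\beta-1\bigr)\,d\nu_T
\ \ge\ (1-2Cc_n)\,e .
\end{align*}
The constant $C$ does not depend on $c_n$. So the last term is nonnegative if
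$c_n$ is small enough.
\end{proof}

\subsection{Proof of Theorem \ref{th:lsc}}
By (F1), it is enough to prove lower semicontinuity. We deduce it from
\eqref{eq:disc} by a standard localization; compare \cite[Section 4]{dv}.

For $\lambda>0$, let $H_\lambda(t):=\inf_s\{H(s)+\lambda|t-s|\}$ in case (1),
and $H_\lambda(t):=\min\{H(t),\lambda|t|\}$ in case (2). These functions
satisfy the hypotheses of the respective case, and they increase to $H$ as
$\lambda\to\infty$. A supremum of lower semicontinuous functionals is lower
semicontinuous. Hence we may assume that $H(t)\le\lambda|t|$, so that
$\MH\le\lambda'\M$ with $\lambda':=\lambda\max\sigma$.

We first show that, for every disc $D$ and every $S\in\Rk$,
\begin{equation}\label{eq:stable}
\MH(D)\le\MH(S)+\lambda'\,\F(D-S).
\end{equation}
Let $\varepsilon>0$. By density, $D-S$ is the flat sum of polyhedral chains
$P_i$ with $\sum_i\F(P_i)<\F(D-S)+\varepsilon$. The flat norm of a polyhedral
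chain can be computed with polyhedral decompositions \cite[4.1.23]{fed}. So
there are polyhedral chains $Q_i$ with $\partial Q_i=\partial P_i$ and
$\sum_i\M(Q_i)<\F(D-S)+\varepsilon$. The current $S+\sum_iQ_i$ is rectifiable
and has boundary $\partial D$. Now \eqref{eq:stable} follows from
\eqref{eq:disc}.

Let $R_j,R\in\Rk$ with $\F(R_j-R)\to0$. Pass to a subsequence that realizes the
lower limit of the energies, and for which $R_j-R=X_j+\partial Y_j$ with
$\sum_j(\M(X_j)+\M(Y_j))<\infty$. Slicing the normal currents $Y_j$ by spheres
shows that $\F((R_j-R)\res B(x,r))\to0$ for every $x$ and a.e.\ $r$.

At $\|R\|$-a.e.\ $x$ we have (F2), and also
$\nu_R(B(x,r))=\MH(D_{x,r})+o(\|R\|(B(x,r)))$. Fix $\varepsilon>0$. For such
$x$ and a.e.\ small $r$, inequality \eqref{eq:stable} with $D=D_{x,r}$ and
$S=R_j\res B(x,r)$ gives
\[
\nu_R(B(x,r))\le\liminf_j\nu_{R_j}(B(x,r))+\varepsilon\|R\|(B(x,r)).
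\]
By the Vitali--Besicovitch theorem, a disjoint family of such balls covers
$\|R\|$-almost all of $\R^n$. Summing over this family, we obtain
$\MH(R)\le\liminf_j\MH(R_j)+\varepsilon\M(R)$. \qed

\section{Existence of minimizers}\label{sec:ex}
\subsection{A competitor with controlled concentration}
The next lemma extends the dyadic construction of \cite{xia} to $k\ge2$.

\begin{lemma}\label{lem:fill}
Let $k\ge2$ and $\frac{n-k}{n-k+1}<\alpha\le1$. Let $\Gamma$ be a compactly
supported $(k-1)$-cycle with $m:=\M(\Gamma)<\infty$. There is a compactly
supported $T_0\in\Rk$ with $\partial T_0=\Gamma$ such that
\begin{equation}\label{eq:conc}
\phi_{T_0}(\ell^k)\le C_2\,\ell^kH(m\ell^{1-k})
\qquad\text{for all }\ell>0\text{ and }H\in\Ba ,
\end{equation}
where $C_2=C_2(n,\alpha)$. In particular $\M_H(T_0)<\infty$.
\end{lemma}
\begin{proof}
We use a smooth version of Whitney's forms. Take $\psi\in C_c^\infty(0,1)$ with
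integral $1$, and put $\chi(t):=\int_t^{t+1}\psi$. To the vertex $i\in\mathbb Z$
associate the function $\chi(t-i)$, and to the edge $[i,i+1]$ the form
$\psi(t-i)\,dt$. To a cell $F$ of the unit grid of $\R^n$ associate the wedge
product $w_F$ of the forms of its factors. For a compactly supported current
$S$, define
\[
\Pi S:=\sum_{\dim F=\dim S}S(w_F)\cur F .
\]
Then $\Pi$ fixes the chains of the grid and $\M(\Pi S)\le C\M(S)$. It also
commutes with $\partial$, because $\chi'(t)=\psi(t+1)-\psi(t)$.

Assume that $m>0$ and that $\Gamma$ is supported in $B(0,h_0)$. Let
$h_j:=2^{-j}h_0$, and let $\Pi_j$ be the rescaling of $\Pi$ to the grid of side
$h_j$. By (F5), for $j\ge0$ we can write $\Gamma=P_j+\partial S_j$, with $P_j$
a chain of this grid and $\M(S_j)\le Cmh_j$. Put $P_{-1}:=0$, and let $S_{-1}$
be the cone over $\Gamma$ with vertex $0$. The chains
$Q_j:=\Pi_j(S_{j-1}-S_j)$ are supported in $B(0,Ch_0)$, and
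\[
\partial Q_j=P_j-P_{j-1},\qquad \M(Q_j)\le Cmh_j .
\]
Hence $T_0:=\sum_{j\ge0}Q_j$ belongs to $\Rk$ and has boundary $\Gamma$.

Let $\Hc(A)\le\ell^k$ and put $t:=m\ell^{1-k}$. Cover $A$ by balls whose radii
satisfy $\sum_lr_l^k\le C\ell^k$. Each of them meets at most
$C(1+\ell/h_j)^{n-k}$ of the $k$-planes of the grid of side $h_j$. So the part
of the $k$-skeleton of this grid lying in $A$ has measure at most
$C\ell^k(1+\ell/h_j)^{n-k}$.

If $h_j\ge\ell$, the multiplicity of $Q_j$ is at most
$Cmh_j^{1-k}=Ct(\ell/h_j)^{k-1}$ in absolute value. Hence
\[
\mu_{Q_j}(A)\le C\ell^kH(t)\,(\ell/h_j)^{\alpha(k-1)} .
\]
If $h_j<\ell$, we use $H(\theta)\le H(t)(|\theta/t|^\alpha+|\theta/t|)$ and
$\M(Q_j)/t\le C\ell^k(h_j/\ell)$. H\"older's inequality gives
\[
\mu_{Q_j}(A)\le C\ell^kH(t)
\Bigl((h_j/\ell)^{\alpha-(n-k)(1-\alpha)}+h_j/\ell\Bigr).
\]
All the exponents are positive. Summing over $j$ proves \eqref{eq:conc}.
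\end{proof}

\begin{rem}\label{rem:half}
The range of $\alpha$ is optimal. Let $d=n-k+1$, and let $S$ be a compactly
supported normal $1$-current in $\R^d$ with
$\partial S=\mathcal L^d\res[0,1]^d-\delta_0$. Put
$\Gamma:=\partial(S\times\cur{[0,1]^{k-1}})$ and $H(t)=|t|^\alpha$. Slicing a
competitor of finite energy by the last $k-1$ coordinates would give a
transport of finite cost from $\delta_0$ to $\mathcal L^d\res[0,1]^d$. No such
transport exists for $\alpha\le1-1/d$, see \cite{ds,bcm}. For $k=n-1$ this
threshold is $1/2$.
\end{rem}

\subsection{The case of codimension one}
Here we can use truncations, as in De Giorgi's method.

\begin{proposition}\label{pr:codim}
Let $k=n-1\ge2$, let $\sigma$ be $K$-bounded, and let $H\in\Ba$ with
$\alpha>1/2$. Let $\Gamma$ be as in Lemma~\ref{lem:fill}. Then every solution
$T$ of \eqref{abot} satisfies \eqref{eq:weak} with $C=C(n,\alpha,K)$.
\end{proposition}
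\begin{proof}
We may assume that $m>0$. Let $T_0$ be given by Lemma~\ref{lem:fill}. The cycle
$Z:=T-T_0$ has finite mass and codimension one. Hence
$Z=\partial(\cur{\R^n}\res u)$ for a function $u\in L^{n/(n-1)}(\R^n)$ with
$|Du|=\|Z\|$, see \cite[Theorem 3.47]{afp}. Since $Z$ is rectifiable, $Du$ has
only a jump part. The one-sided approximate limits $u^\pm$ exist $\Hk$-a.e.,
and the multiplicity of $Z$ has absolute value $[u]:=|u^+-u^-|$. For $s>0$ put
\[
G_s:=\{\max(|u^+|,|u^-|)>s\},\qquad \gamma(s):=\Hc(G_s).
\]

Let $u_s:=\max(-s,\min(u,s))$ and $Z_s:=\partial(\cur{\R^n}\res u_s)$. By the
chain rule, $Z_s$ is rectifiable and agrees with $Z$ outside $G_s$. Minimality
gives $\nu_T(G_s)\le\nu_{T_0+Z_s}(G_s)$. By subadditivity,
\[
\nu_Z(G_s)-\nu_{Z_s}(G_s)\le2\nu_{T_0}(G_s).
\]
We have $[u_s]\le[u]$ everywhere. On $G_{3s}$, either $[u_s]=0$ or
$[u]\ge[u_s]+2s\ge2[u_s]$. In both cases
$H([u_s])\le2^{-\alpha}H([u])\le\frac34H([u])$. Therefore
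\begin{equation}\label{eq:trunc}
\mu_Z(G_{3s})\le8K\mu_{T_0}(G_s).
\end{equation}

Next let $v:=\min((|u|-3s)_+,s)$. Since $\min(t,s)\le sH(t)/H(s)$ for $t\ge0$,
\[
|Dv|(\R^n)\le\int_{G_{3s}}\min([u],s)\,d\Hk
\le\min\Bigl\{\M(Z),\ \frac{s}{H(s)}\,\mu_Z(G_{3s})\Bigr\}.
\]
By the coarea formula, some set $V=\{v>t\}$ with $0<t<s$ has perimeter at most
$|Dv|(\R^n)/s$. We now repeat the proof of the boxing inequality. The set $V$
has finite volume, and its lower density is at least $1/2$ at each point of
$G_{4s}$. So each such point is the center of a ball of which $V$ fills exactly
one quarter, and these balls have bounded radii. The relative isoperimetric
inequality and the $5r$-covering lemma then bound $\gamma(4s)$ by a multiple of
the perimeter of $V$. Thus, with $C_3=C_3(n)\ge1$,
\begin{equation}\label{eq:box}
\gamma(4s)\le C_3\min\Bigl\{\frac{\M(Z)}s,\ \frac{\mu_Z(G_{3s})}{H(s)}\Bigr\}.
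\end{equation}

Choose $\kappa\in(0,1)$ with $8KC_2C_3\kappa^\alpha\le1/16$, and put
$a_s:=(m/(\kappa s))^{k/(k-1)}$. By \eqref{eq:conc},
\begin{equation}\label{eq:as}
\phi_{T_0}(a_s)\le C_2\kappa^\alpha H(s)\,a_s .
\end{equation}
The first bound in \eqref{eq:box} shows that $\gamma(s)\le a_s$ for all small
$s$. Whenever $\gamma(s)\le a_s$, inequalities \eqref{eq:trunc},
\eqref{eq:box} and \eqref{eq:as} give
\begin{equation}\label{eq:step}
\gamma(4s)\le C_3\,\frac{\mu_Z(G_{3s})}{H(s)}\le\frac{a_s}{16}\le a_{4s}.
\end{equation}
By induction, \eqref{eq:step} holds for every $s>0$. Since
$\{[u]>6s\}\subset G_{3s}$, it yields $\Hk(\{[u]>6s\})\le a_s$. By
\eqref{eq:as}, the set where the multiplicity of $T_0$ exceeds $s$ in absolute
value has no subset of measure $a_s$, so its measure is less than $a_s$. Hence
$\Hk(\{|\theta|>7s\})\le2a_s$, which is \eqref{eq:weak}.
\end{proof}

\subsection{Compactness of minimizing sequences}
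\begin{lemma}\label{lem:direct}
Let $H$ be a branching function that is non-decreasing on $\R^+$ and satisfies
\eqref{eq:slope}. Let $\MH$ be flat lower semicontinuous, and let
$\M(\Gamma)<\infty$. If the infimum in \eqref{abot} is finite and some
minimizing sequence has bounded mass, then the infimum is attained.
\end{lemma}
\begin{proof}
We argue as in \cite[Section 5]{bm}. By (F4), a subsequence $T_j$ converges to
a normal current $T$ with $\partial T=\Gamma$. For a.e.\ $r$, the current
$T\res B(0,r)$ is rectifiable by (F3), and its energy is at most
$\liminf_j\MH(T_j)$ by lower semicontinuity. We conclude by letting
$r\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{th:ex}}
Case (1) follows from (F6), Theorem~\ref{th:lsc}(1) and
Lemma~\ref{lem:direct}.

In the other two cases $\alpha>\frac{n-k}{n-k+1}$; in case (2) this holds
because $c_n\le1/(6n)$. So Lemma~\ref{lem:fill} provides a competitor $T_0$ of
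finite energy. Normalize $H(1)=1$ and take a minimizing sequence $S_j$ of
finite energy. Choose $\varepsilon_j\in(0,1/2)$ with $\varepsilon_j\to0$ and
$\varepsilon_j\M(S_j)\to0$, and set
\[
H_j:=(1-\varepsilon_j)H+\varepsilon_j|\cdot|\in\Ba .
\]
Suppose that the currents $T_j=\cur{E_j,\tau_j,\theta_j}$ satisfy
\begin{equation}\label{eq:better}
\partial T_j=\Gamma,\qquad \M_{H_j,\sigma}(T_j)\le\M_{H_j,\sigma}(S_j).
\end{equation}
Then they also form a minimizing sequence for $\MH$, and
$\M_{H_j}(T_j)\le M$ for some $M>0$ independent of $j$. In particular
$\int_{\{|\theta_j|\le1\}}|\theta_j|\,d\Hk\le M$. By Theorem~\ref{th:lsc} and
Lemma~\ref{lem:direct}, it suffices to choose $T_j$ so that
$\int_{\{|\theta_j|>1\}}|\theta_j|\,d\Hk$ is bounded.

In case (2), Lemma~\ref{lem:ek} gives quasiminimizers $T_j$ for $H_j$ that
satisfy \eqref{eq:better}. Apply Proposition~\ref{pr:hi} to $H_j$, with
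$\beta:=3c_n/K$. We have $\phi_{T_j}\le M$. Since $H_j(t)\le1+|t|$,
inequality \eqref{eq:conc} gives $\phi_{T_0}(a)\le C_2(a+ma^{1/k})$ for every
$j$. As $\beta<1/k$, the series in the proposition is bounded uniformly in $j$.
Hence $\int H_j(\theta_j)^{1+\beta}\,d\Hk$ is bounded. Moreover
$\alpha(1+\beta)\ge1+c_n/K$, and therefore
\[
\sup_j\int_{\{|\theta_j|>1\}}|\theta_j|^{1+c_n/K}\,d\Hk<\infty .
\]
This proves existence. Every solution is a quasiminimizer for $H$, so the same
estimate gives the stated integrability.

In case (3), normalize $\min\sigma=1$. The functional $\M_{H_j,\sigma}$
controls the mass, and it is lower semicontinuous by Theorem~\ref{th:lsc}(1).
By Lemma~\ref{lem:direct} it has a minimizer $T_j$ with boundary $\Gamma$, and
\eqref{eq:better} holds. By Proposition~\ref{pr:codim}, the $T_j$ satisfy
\eqref{eq:weak} with a constant independent of $j$. Since $k/(k-1)>1$, this
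gives the required bound. The same proposition gives \eqref{eq:weak} for every
solution. \qed

\section{Counterexamples for $k=2,\dots,n-2$}\label{sec:sharp}
The examples exploit the flexibility of Lagrangian surfaces, which is familiar
from the filling constructions of Gromov and Allcock, see \cite{all}. Let
$\omega$ be the standard symplectic form of $\mathbb C^2$, and let $\gamma$ be
a closed Lipschitz curve in $\mathbb C$. For Lipschitz functions $z$ (complex)
and $\rho,\varphi$ (real), put
\[
\Theta(s,t):=\bigl(z(s)+\rho(s)\cos\varphi(s)\,\gamma(t),\
\rho(s)\sin\varphi(s)\,\gamma(t)\bigr).
\]
If $z'\cos\varphi=0$, a direct computation gives
\begin{equation}\label{eq:sympl}
\Theta^*\omega=\rho\rho'\det(\gamma,\gamma')\,ds\wedge dt .
\end{equation}
By a \emph{move from $z_0$ to $z_1$} we mean the following path
$(z,\varphi)$, which satisfies $z'\cos\varphi=0$. First $\varphi$ goes from $0$
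to $\pi/2$, then $z$ goes from $z_0$ to $z_1$, and finally $\varphi$ returns
to $0$.

\begin{rem}\label{rem:tile}
Suppose that a $k$-cube $F$ and a compactly supported $S\in\Rk$ satisfy
$\partial S=\partial F$ and $\MH(S)<\MH(F)$. Then $\MH$ is not flat lower
semicontinuous. Indeed, write $S-F=\partial W$ with $\M(W)<\infty$. Divide $F$
into $j^k$ equal cubes and replace each of them by a rescaled copy of $S$. The
resulting current has energy at most $\MH(S)$, and its flat distance from $F$
is at most $\M(W)/j$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Let $d:=k+2$. On $\R^d$ consider
\[
\omega:=\sum_{i\le d/2}dx_{2i-1}\wedge dx_{2i},\qquad
\Omega(\xi):=\omega(*\xi)\quad\text{for }\xi\in\Lambda_k(\R^d).
\]
Thus $|\Omega(\tau)|=|\omega(v_1,v_2)|\le1$, where $v_1,v_2$ is an orthonormal
basis of the plane normal to $\tau$. Pull $\Omega$ back to $\R^n$ by the
orthogonal projection onto $\R^d$, and set
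\[
\sigma:=1+(K-1)|\Omega| .
\]
This anisotropy is $K$-convex. The projection does not increase $\MH$, and it
fixes the currents supported in $\R^d$. So we may assume that $n=d$.

For a compactly supported $S\in\Rk$, let $\Psi(S)$ be the infimum of $\MH$
among the compactly supported rectifiable currents with boundary $\partial S$.
Then $\Psi$ is subadditive and translation invariant. It is
$\alpha$-homogeneous in the multiplicity and $k$-homogeneous under dilations.
We also note that $\M_H\le\M$ on integral currents. The constants below depend
neither on $\alpha$ nor on $K$.

\emph{Step 1: $\Psi(F)\le C/(1-\alpha)$ for every unit coordinate $k$-cube
$F$.} This is clear if $\Omega$ vanishes on $F$. Otherwise, permute the pairs
of coordinates and write $\R^d=\mathbb C^2\times\R^{k-2}$ so that, up to a
translation and a sign, $F=Q\times I$. Here $Q$ is the square $[0,1]^2$ in
$\mathbb C\times\{0\}$, and $I=\cur{[0,1]^{k-2}}$.

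The square $Q$ is the sum of four translates of $Q':=\cur{[0,1/2]^2}$. Let
$\gamma$ parametrize $\partial Q'$, take $\rho\equiv1$, and move each translate
to $Q'$. By \eqref{eq:sympl} we obtain an integral $2$-current $Y$ in
$\mathbb C^2$ with Lagrangian tangent planes and
$\partial Y=\partial Q-4\partial Q'$. Let $W$ be the cone over the cycle
$Q-4Q'-Y$. Then
\[
F=4Q'\times I+Y\times I+W\times\partial I+\partial(W\times I),
\]
where the term $W\times\partial I$ is absent if $k=2$. The normal planes of
$Y\times I$ are Lagrangian planes of $\mathbb C^2$. Those of
$W\times\partial I$ are spanned by a vector of $\mathbb C^2$ and a vector of
$\R^{k-2}$. So $\Omega$ vanishes on both currents, and their energy is at most
$C$. The current $Q'\times I$ consists of $2^{k-2}$ copies of $F$ scaled by
$1/2$. Hence
\[
\Psi(F)\le4^{\alpha-1}\Psi(F)+C .
\]
The claim follows, because $\Psi(F)<\infty$ and
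$1-4^{\alpha-1}\ge\frac34(1-\alpha)$.

\emph{Step 2: $\Psi(S)\le C\M(S)/(1-\alpha)$ for every compactly supported
integral current $S$.} By (F5) and Step~1,
\[
\Psi(S)\le\frac{C}{1-\alpha}\M(S)+CKh\,\M(\partial S)
\qquad\text{for every }h>0 ,
\]
and we let $h\to0$.

\emph{Step 3: every disc $D$ with orientation $\tau$ satisfies}
\begin{equation}\label{eq:cheap}
\Psi(D)\le\Bigl(1+\frac{C_4}{1-\alpha}|\Omega(\tau)|\Bigr)\M_H(D),
\qquad C_4=C_4(n).
\end{equation}
We may assume that $D$ has center $0$, radius $1$ and multiplicity $1$. Write
$\omega(v,w)=\langle\mathsf Jv,w\rangle$. The kernel of $\mathsf J$ has
dimension at most one, so we can choose the normal $v_1$ orthogonal to it. Then
$\mathsf Jv_1$ is a unit vector orthogonal to $v_1$. A rotation $O$ by the
angle $\arcsin|\Omega(\tau)|$, fixing $v_1$, makes $v_2$ orthogonal to
$\mathsf Jv_1$. Thus $\Omega$ vanishes on $O_\#D$, and $\MH(O_\#D)=\M_H(D)$.
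The affine homotopy between $\partial D$ and $\partial O_\#D$ is an integral
current of mass at most $C|\Omega(\tau)|$. Applying Step~2 to it proves
\eqref{eq:cheap}.

\emph{Step 4: conclusion.} Choose $C_n$ so large that $(1-\alpha)(K-1)$ exceeds
both $C_4$ and the constant of Step~1. Let $F=Q\times I$ be as above. Then
$\Psi(F)<K=\MH(F)$, so lower semicontinuity fails by Remark~\ref{rem:tile}.

Suppose that $T=\cur{E,\tau,\theta}$ solves \eqref{abot} for
$\Gamma=\partial F$. For $\|T\|$-a.e.\ $x$ there is an oriented $C^1$
submanifold $\mathcal M$ through $x$ with
\[
\M_H\bigl((T-\theta(x)\cur{\mathcal M})\res B(x,r)\bigr)=o(r^k).
\]
To see this, cover almost all of $E$ by countably many such submanifolds. At
a.e.\ point of each of them, the multiplicity has a Lebesgue point along the
submanifold, and the part of $\mu_T$ outside it has zero $k$-density.

Write $\mathcal M$ near $x$ as a graph over its tangent plane. The graph over
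the tangent disc of radius $r$ differs from $\mathcal M\cap B(x,r)$ by a set of
measure $o(r^k)$. Its boundary is joined to that of the disc by an integral
current of mass $o(r^k)$. Hence $\Psi(T\res B(x,r)-D_{x,r})=o(r^k)$. By the
minimality of $T$,
\[
\MH(D_{x,r})+o(r^k)=\nu_T(B(x,r))\le\Psi(T\res B(x,r))
\le\Psi(D_{x,r})+o(r^k).
\]
Together with \eqref{eq:cheap}, this gives
$(1-\alpha)(K-1)|\Omega(\tau(x))|\le C_4|\Omega(\tau(x))|$. So
$\Omega(\tau)=0$ holds $\|T\|$-almost everywhere. But
$\int_E\theta\,\Omega(\tau)\,d\Hk=\pm1$ by \eqref{eq:const}, a contradiction.
\end{proof}

By \cite[Theorem 1.7]{bm}, these anisotropies have no integral geometric
representation. Theorems~\ref{th:lsc} and~\ref{th:ex} nevertheless apply to
each of them for $\alpha$ closer to $1$. We end by showing that uniform
convexity cannot be weakened to convexity in Theorem~\ref{th:lsc}(2).

\begin{proposition}
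For $k=2$ and $n=4$ there is a convex anisotropy $\sigma$ such that, for every
$\alpha\in(0,1)$, the functional $\MH$ with $H(t)=|t|^\alpha$ is not flat lower
semicontinuous.
\end{proposition}
\begin{proof}
Let $Q\subset\mathbb C\times\{0\}$ be a square containing two disjoint planar
discs $B(z_0,1)$ and $B(z_1,4)$. Take $\gamma(t)=e^{it}$ and $\rho(s)=s$ for
$0\le s\le4$. Keep $(z,\varphi)=(z_0,0)$ for $s\le1$, and move from $z_0$ to
$z_1$ for $1\le s\le4$. With $(s,t)$ read as polar coordinates, $\Theta$ is a
Lipschitz map on the planar disc $B(0,4)$. By \eqref{eq:sympl},
$\Theta^*\omega$ is the area form. So
$\omega(\tau)\ge\varepsilon:=\operatorname{Lip}(\Theta)^{-2}$ on the oriented
tangent planes of $\Theta$, and $\varepsilon\le1$. Set
\[
\sigma(\xi):=\max\{\varepsilon|\xi|,|\omega(\xi)|\},\qquad
S:=\cur{Q\setminus B(z_1,4)}+\Theta_\#\cur{B(0,4)} .
\]
Then $\partial S=\partial\cur Q$. All the sheets of $S$ are positively oriented
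for $\omega$, so no cancellation occurs. Thus the multiplicity $\theta$ of $S$
is a positive integer, and it is at least $2$ on $B(z_0,1)$. By
\eqref{eq:const},
\[
\MH(S)=\int\theta^\alpha\omega(\tau)\,d\mathcal H^2
<\int\theta\,\omega(\tau)\,d\mathcal H^2=\MH(\cur Q).
\]
The conclusion follows from Remark~\ref{rem:tile}.
\end{proof}

\end{document}
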